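\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\N{\mathcal N}
\def\T{\mathcal T}
\def\e{\mathbf e}
\def\bu{\mathbf u}
\newcommand{\Hf}{\mathbf H_f}
\newcommand{\Hi}{\mathbf H_{\mathrm{iso}}}
\newcommand{\Hz}{\mathbf H_\zeta}
\newcommand{\Hl}{\mathbf H_{\mathrm{Lip}}}
\newcommand{\Hs}{\mathbf H_{\mathrm{Steps}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Trap avoidance of stochastic adaptive algorithms\\ with arbitrarily large mini-batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadat and Gavra proved that adaptive algorithms of Adagrad/Rmsprop type avoid unstable critical points when the mini-batches grow slowly, and asked for the largest admissible growth. We show that there is no upper limit. If the variance of one sample is locally Lipschitz in the position, the strict saddles of a $C^2$ function are almost surely avoided from every initial point, however fast the batches grow. The same holds for the stochastic gradient descent with a general elliptic noise. For adaptive algorithms with a general elliptic noise, there is instead a \emph{minimal} growth, which we determine. With steps $n^{-\beta}$, batches $n^{2s}$ and weights $n^{-r}$ on the squared gradients, where $1/2<\beta<1$ and $r+s>0$, avoidance is guaranteed for all $C^2$ functions if and only if $r+s\ge\beta-1/2$, and for all analytic functions if and only if $r+s\ge 3\beta/2-1$.
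\end{abstract}

\section{Introduction}
\subsection{Stochastic optimization with growing mini-batches}

Many learning problems require the minimization of a non-convex expected loss $f:\R^d\to\R$ from noisy evaluations of its gradient. The usual tools are the stochastic gradient descent (SGD) and its adaptive variants, such as Adagrad \cite{DHS} and Rmsprop \cite{TH}, which rescale each coordinate by an average of past squared gradients. Using $b_n$ samples at step $n$ divides the noise by $\sqrt{b_n}$. This helps near a minimizer, but it also weakens the force that expels the algorithm from saddle points.

Classical results on the avoidance of traps \cite{Pem,BD,Ben}, and their later versions for SGD \cite{MHKC}, assume that the noise does not vanish. For adaptive methods, Barakat, Bianchi, Hachem and Schechtman \cite{BBHS} prove almost sure avoidance with a fixed batch size, and \cite{Staib} gives finite horizon guarantees. Raimond and Tarr\`es \cite[Theorem 2.2.4]{RT} allow a vanishing noise. For SGD with steps $n^{-\beta}$ and $b_n\asymp n^{2s}$, their theorem puts no restriction on $s$ at a non-degenerate maximum, but at a saddle it requires $s\le\beta-1/2$ and a H\"older Hessian. Another approach replaces the excitation by a random initialization. It is developed for non-autonomous deterministic methods in \cite{MB}, and for stochastic ones by Qiu, Ma, Milzarek and Zhang \cite{QMMZ}. The latter work needs no ellipticity, but it assumes an initial law with a density and invertible sampled updates that are smooth near the saddles.

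The closest work is that of Gadat and Gavra \cite{GG}. For the algorithm \eqref{alg} below with $p_n\asymp n^{-r}$, their Theorem 3 proves avoidance from every initial point when
\begin{equation}\label{GG}
\tfrac12<\beta<1,\qquad s\le\tfrac{1-\beta}2,\qquad (1-\beta)\vee\big(\tfrac\beta2+s\big)<r<\beta .
\end{equation}
In particular $b_n=O(n^{1-\beta})$. They leave open the maximal batch size that preserves this conclusion, even for SGD.

Our purpose is to answer this question and to replace \eqref{GG} by necessary and sufficient conditions. Large batches turn out to be harmless. The only obstruction comes from batches that are too small, because the variance of the noise then acts on the position through the adaptive scaling.

\section{Adaptive algorithms and main results}
\subsection{Definition of the methods}

We write $\odot$ for the coordinatewise product and $P(w)=\mathrm{diag}(w+\varepsilon)^{-1/2}$, where $\varepsilon>0$ is fixed. From any $(\theta_1,w_1)\in\R^d\times\R_+^d$, the sequence $Z_n=(\theta_n,w_n)$ is defined by
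\begin{equation}\label{alg}
\begin{cases}
\theta_{n+1}=\theta_n-\gamma_nP(w_n)g_{n+1},\\
w_{n+1}=w_n+\gamma_n\big(p_ng_{n+1}^{\odot2}-q_nw_n\big),
\end{cases}
\qquad g_{n+1}=\nabla f(\theta_n)+\sigma_n\zeta_{n+1}.
\end{equation}
This is the algorithm of \cite{GG}, up to a shift of indices. The sequences $\gamma_n,p_n,q_n,\sigma_n$ are deterministic, and $(\zeta_n)$ is adapted to a filtration $(\F_n)$.

\subsection{Link with the usual parametrizations}

If $g_{n+1}$ is the mean of $b_n$ independent calls to an unbiased oracle $\mathcal G(\theta_n,X)$, then $\sigma_n=b_n^{-1/2}$ and $\zeta_{n+1}$ has the covariance of a single call. The choice $p_n=0$, $w_1=0$, $\varepsilon=1$ gives SGD. A constant step $\gamma$ with $p_n=q_n=(1-\beta_2)/\gamma$ gives Rmsprop with a fixed memory parameter $\beta_2$, the scaling being computed from the previous gradients.

\subsection{Assumptions and notations}

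A \emph{strict saddle} is a critical point where $D^2f$ has a negative eigenvalue. It may be degenerate or non-isolated. The algorithm \emph{avoids} a set if, almost surely, $(\theta_n)$ does not converge to a point of that set. A critical point $\theta^*$ has \emph{\L ojasiewicz exponent} $\vartheta\in[1/2,1)$ if $|f-f(\theta^*)|^\vartheta\le C|\nabla f|$ near $\theta^*$. Every critical point of an analytic function has such an exponent \cite{Loj}, and a non-degenerate critical point has exponent $1/2$. The positive constants $c,C$ may change from line to line.

\paragraph{Assumptions on the noise.}
\begin{itemize}
\item[$\Hz$:] Almost surely, for all $n$ and all $u\in\R^d$,
\begin{gather*}
\E[\zeta_{n+1}|\F_n]=0,\qquad \E[|\zeta_{n+1}|^2|\F_n]\le1,\qquad \E[|\zeta_{n+1}|^4|\F_n]\le C,\\
\E[\langle u,\zeta_{n+1}\rangle^2|\F_n]\ge c|u|^2 .
\end{gather*}
\item[$\Hl$:] $\E[\zeta_{n+1}^{\odot2}|\F_n]=v(\theta_n)$ for a locally Lipschitz map $v$.
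\end{itemize}
The first one is Assumption $\mathbf H_\sigma^\infty$ of \cite{GG}, with ellipticity in the conditional form used in their proof. The second one holds for mini-batches as soon as $\theta\mapsto\mathcal G(\theta,X)$ is locally Lipschitz in $L^2$.

\paragraph{Assumptions on the function.}
\begin{itemize}
\item[$\Hf$:] $f$ is $C^2$ and coercive, and $\nabla f$ is $L$-Lipschitz.
\item[$\Hi$:] The critical points on each level set of $f$ form a locally finite set.
\end{itemize}
Both are assumed in \cite[Theorem 3]{GG}, where we read ``twice differentiable'' as $C^2$.

\paragraph{Assumption $\Hs$ on the gain sequences.}
We take $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in[0,1]$, and $\gamma_1L\le\sqrt\varepsilon$ if $\beta=0$. The sequences $\sigma_n>0$ and $p_n\ge0$ are bounded, $0<\gamma_nq_n\le1$, and
\[
q_n\to q>0,\qquad p_n\sigma_n^2\to\ell\ge0,\qquad \sum_n\gamma_n^2\sigma_n^2<\infty .
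\]

\emph{Assumptions $\Hz$, $\Hf$ and $\Hs$ are in force throughout.} The other two are used only where stated.

\subsection{Main results}

\paragraph{There is no maximal batch size.}
\begin{theorem}\label{th1}
Assume that $\Hl$ holds, or that $p_n=0$ for all $n$. Then the algorithm avoids the strict saddles of $f$. If $\Hi$ also holds, then $\theta_n$ converges almost surely to a point $\theta_\infty$ with $\nabla f(\theta_\infty)=0$ and $D^2f(\theta_\infty)\succeq0$.
\end{theorem}

The limit is thus a local minimizer whenever all other critical points are strict saddles. For $\beta>1/2$, the theorem covers every sequence $b_n\to\infty$, monotone or not, including exponential or faster growth. For constant steps, it covers every sequence with $\sum1/b_n<\infty$. No rate is imposed on $p_n$ or $q_n$.

\paragraph{Avoidance with a general noise.}
The next result uses only the noise assumption of \cite{GG}.
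\begin{theorem}\label{th2}
Assume that $(\sigma_n)$ is non-increasing and that $p_n\le\bar p_n$, where $(\bar p_n)$ is positive and non-increasing with $\bar p_n\sigma_n^2\to0$. Set
\[
\kappa_n=\frac{\sqrt{\gamma_n}}{\bar p_n\sigma_n}.
\]
\begin{itemize}
\item[$i)$] If $\sum\gamma_n\kappa_n^2=\infty$, the conclusions of Theorem \ref{th1} hold.
\item[$ii)$] If $\sum\gamma_n\kappa_n^\varrho=\infty$ for some $\varrho\in(0,2)$, the algorithm avoids the strict saddles that have a \L ojasiewicz exponent $\vartheta<1/(2-\varrho)$.
\end{itemize}
\end{theorem}

The condition in $i)$ reads $\sum\gamma_n^2b_n/\bar p_n^2=\infty$, so larger batches make it easier to satisfy. Consider the power schedules
\begin{equation}\label{pow}
\tfrac12<\beta<1,\qquad p_n=p_1n^{-r},\qquad b_n=\lceil b_1n^{2s}\rceil,\qquad p_1>0,\quad r,s\ge0,\quad r+s>0 .
\end{equation}
Then $\sum\gamma_n\kappa_n^\varrho$ diverges exactly when $r+s\ge\beta/2-(1-\beta)/\varrho$. In particular $i)$ applies when $r+s\ge\beta-1/2$, a region that strictly contains \eqref{GG}.

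\paragraph{Optimality of the conditions.}
\begin{theorem}\label{th3}
Fix gain sequences satisfying $\Hs$ and \eqref{pow}.
\begin{itemize}
\item[$i)$] Let $r+s<\beta-1/2$ and let $k\ge2$ be an integer. There are a dimension $d$, a $C^k$ function $f$ satisfying $\Hf$ and $\Hi$, an oracle and an initial point such that $\Hz$ holds and $\theta_n$ converges to a strict saddle with positive probability. The oracle has a bounded noise, and its covariance is a continuous function of $\theta$.
\item[$ii)$] If $r+s<3\beta/2-1$, one can take $d=2$ and $f$ real analytic.
\end{itemize}
\end{theorem}

Under \eqref{pow}, the three theorems tell exactly when strict saddles are avoided for all problems of a given class, in all dimensions and from all initial points:
\begin{center}
\begin{tabular}{lll}
Functions & Noise & Avoidance is guaranteed\\\hline
$C^k$, for a given $2\le k<\infty$ & $\Hz$ & if and only if $r+s\ge\beta-1/2$\\
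real analytic & $\Hz$ & if and only if $r+s\ge3\beta/2-1$\\
$C^2$, non-degenerate saddles & $\Hz$ & always\\
$C^2$ & $\Hz$ and $\Hl$ & always
\end{tabular}
\end{center}
For example, take $\beta=0.9$ and $r=0.2$. A fixed batch size can be trapped by an analytic function, whereas batches of size $n^{0.4}$ avoid the strict saddles of every function satisfying $\Hf$.

Theorem \ref{th3} also shows that ``Lipschitz'' cannot be replaced by ``continuous'' in $\Hl$. Its oracle is tailored to the schedule, and we do not claim that it is the gradient of a sample loss. Momentum and data-driven batch sizes are not treated here.

\subsection{Organization of the paper}

Section \ref{s3} proves convergence to the critical set. This follows the lines of \cite[Theorem 1]{GG}, but has to cover our wider range of gains. Section \ref{s4} proves Theorems \ref{th1} and \ref{th2} by comparing two trapped futures of the same past. Section \ref{s5} proves Theorem \ref{th3} by using the variance of the noise as a feedback control.

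\section{Almost sure convergence to the critical set}\label{s3}

Set $t_n=\sum_{k<n}\gamma_k$ and $I_n=\{k\ge n:t_k<t_n+1\}$. Since $\gamma_k\ge\gamma_1/k$, every $k\in I_n$ is at most $e^{1/\gamma_1}n$. Hence
\begin{equation}\label{win}
1\le\sum_{k\in I_n}\gamma_k\le1+\gamma_1,\qquad \#I_n\le C/\gamma_n .
\end{equation}
Fix $n_1$ with $\gamma_{n_1}L\le\sqrt\varepsilon$. Write $P_n=P(w_n)$, so that $0\prec P_n\preceq\varepsilon^{-1/2}I$, and define
\[
D_n=\gamma_n\langle\nabla f(\theta_n),P_n\nabla f(\theta_n)\rangle,\qquad
m_{n+1}=-\gamma_n\sigma_n\langle(I-L\gamma_nP_n)P_n\nabla f(\theta_n),\zeta_{n+1}\rangle .
\]
For $n\ge n_1$, the descent inequality and $\Hz$ give
\begin{equation}\label{desc}
\begin{gathered}
f(\theta_{n+1})\le f(\theta_n)-\tfrac12D_n+m_{n+1}+\tfrac L{2\varepsilon}\gamma_n^2\sigma_n^2|\zeta_{n+1}|^2,\\
\E[m_{n+1}|\F_n]=0,\qquad \E[m_{n+1}^2|\F_n]\le\varepsilon^{-1/2}\gamma_n\sigma_n^2D_n .
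\end{gathered}
\end{equation}
The martingale increment of $w$ is $m'_{n+1}=w_{n+1}-\E[w_{n+1}|\F_n]$. It satisfies
\begin{equation}\label{mw}
\E[|m'_{n+1}|^2|\F_n]\le C\gamma_n^2\sigma_n^2(1+|\nabla f(\theta_n)|^2).
\end{equation}

\begin{proposition}\label{conv}
The following hold almost surely.
\begin{itemize}
\item[$i)$] $(Z_n)$ is bounded, $f(\theta_n)$ converges, $\sum\gamma_n|\nabla f(\theta_n)|^2<\infty$ and $\nabla f(\theta_n)\to0$.
\item[$ii)$] If $\ell=0$, then $w_n\to0$. Under $\Hl$, $(w_n)$ converges whenever $(\theta_n)$ does.
\item[$iii)$] Under $\Hi$, $(\theta_n)$ converges.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{desc} and the Robbins--Siegmund theorem \cite{RS}, $f(\theta_n)$ converges and $\sum D_n<\infty$. By coercivity, $(\theta_n)$ is bounded. The martingales $\sum\gamma_n\sigma_nP_n\zeta_{n+1}$ and $\sum m'_{n+1}$ then have finite brackets, so they converge. With $T_n=\sum_{k\ge n}m'_{k+1}\to0$, we have
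\[
w_{n+1}+T_{n+1}=(1-\gamma_nq_n)(w_n+T_n)+\gamma_nq_n\Big(T_n+\frac{p_n}{q_n}\E[g_{n+1}^{\odot2}|\F_n]\Big).
\]
This is a convex combination, and $\sum\gamma_nq_n=\infty$. So $(w_n)$ is bounded, and it converges to the limit of the last parenthesis when that limit exists. Boundedness of $(w_n)$ turns $\sum D_n<\infty$ into $\sum\gamma_n|\nabla f(\theta_n)|^2<\infty$.

It follows that $\theta_{n+1}-\theta_n\to0$ and, by \eqref{win} and the Cauchy--Schwarz inequality, that $\max_{k\in I_n}|\theta_k-\theta_n|\to0$ and $\min_{k\in I_n}|\nabla f(\theta_k)|\to0$. Thus $\nabla f(\theta_n)\to0$, which gives $i)$ and then $ii)$. The limit set of $(\theta_n)$ is connected and consists of critical points on a single level, which gives $iii)$.
\end{proof}

\section{Almost sure avoidance of strict saddles}\label{s4}

The proof borrows several known ideas. Bounded solutions are represented by the Lyapunov--Perron formula, which is also used pathwise in \cite{QMMZ}. Comparing two trajectories near a saddle is in the spirit of \cite{Jin}. The non-concentration of a discounted martingale and the final zero--one argument go back to \cite{BD,Pem}. Here the comparison cancels the error due to the time discretization. That error does not shrink with $\sigma_n$, and it limits the batch size in arguments based on an invariant manifold of the limiting differential equation.

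\subsection{Unstable equilibria}

Fix $z^*=(\theta^*,w^*)$, where $\theta^*$ is a strict saddle and $w^*\in\R_+^d$. The matrix $B=P(w^*)D^2f(\theta^*)$ is similar to $P(w^*)^{1/2}D^2f(\theta^*)P(w^*)^{1/2}$. It is therefore diagonalizable, with real eigenvalues of modulus at most $L/\sqrt\varepsilon$, one of them negative. Let $-\mu$ be the negative eigenvalue closest to $0$, and let $\varphi$ be a unit vector with $B^\top\varphi=-\mu\varphi$.

Given a starting time $n\ge n_1$, set for $k\ge n$
\[
\tau_k=t_k-t_n,\qquad \pi_k=\prod_{j=n}^{k-1}(1+\mu\gamma_j)^{-1}\in[e^{-\mu\tau_k},e^{-\mu\tau_k/2}].
\]
The bounds follow from $e^{x/2}\le1+x\le e^x$ on $[0,1]$. For sequences indexed by $k\ge n$, define
\[
\|x\|_\nu=\sup_{k\ge n}e^{-\nu\tau_k}|x_k|,\qquad M(S)=\sum_{k\ge n}\pi_{k+1}\langle\varphi,S_{k+1}-S_k\rangle .
\]
Constants in this section do not depend on $n$.

\begin{lemma}\label{LP}
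Let $0<\nu<\mu/2$. Suppose that $x_n=S_n=0$, that $\|x\|_\nu,\|e\|_\nu,\|S\|_\nu$ are finite, and that
\[
x_{k+1}=(I-\gamma_kB)x_k+\gamma_ke_k+S_{k+1}-S_k\qquad(k\ge n).
\]
Then $\|x\|_\nu\le C(\|e\|_\nu+\|S\|_\nu)$ and $|M(S)|\le C\|e\|_\nu$.
\end{lemma}

\begin{proof}
The sequence $y=x-S$ satisfies $y_{k+1}=(I-\gamma_kB)y_k+\gamma_ke'_k$, with $e'=e-BS$. Consider one coordinate in an eigenbasis of $B$, with eigenvalue $\lambda$.

If $\lambda\ge0$, then $|1-\gamma_k\lambda|\le1$, so $|y_k|\le\sum_{j=n}^{k-1}\gamma_j|e'_j|\le\nu^{-1}e^{\nu\tau_k}\|e'\|_\nu$.

If $\lambda<0$, we solve the recursion backwards. The boundary term at infinity vanishes because $\|y\|_\nu<\infty$, and we get
\[
|y_k|\le\sum_{j\ge k}\gamma_je^{-\mu(\tau_{j+1}-\tau_k)/2}|e'_j|\le\frac{e^{\nu\tau_k}\|e'\|_\nu}{\mu/2-\nu}.
\]
This proves the first bound. Summing the increments of $\pi_k\langle\varphi,x_k\rangle$, which starts at $0$ and tends to $0$, gives $M(S)=-\sum_{k\ge n}\gamma_k\pi_{k+1}\langle\varphi,e_k\rangle$. The second bound follows.
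\end{proof}

\subsection{Preliminary estimates}

From now on $\nu=\mu/8$, so that Lemma \ref{LP} applies with both $\nu$ and $2\nu$. Write
\[
\E[\zeta_{k+1}^{\odot2}|\F_k]=v(\theta_k)+\rho_k,\qquad|\rho_k|\le\bar\rho .
\]
Under $\Hl$ we take $\bar\rho=0$. Otherwise we take $v=0$ and $\bar\rho=1$. Two scales will be compared:
\[
a_n=\Big(\sum_{k\in I_n}\gamma_k^2\sigma_k^2\Big)^{1/2},\qquad
\Lambda_n=\bar\rho\,\sup_{k\ge n}e^{-\nu\tau_k}\sum_{j=n}^{k-1}\gamma_jp_j\sigma_j^2 .
\]
The first measures the fluctuations of $\theta$, and the second the effect of $(\rho_k)$ on $w$. Call $n$ \emph{regular} if
\begin{equation}\label{reg}
\sum_{k\ge n,\ \tau_k<j}\gamma_k^2\sigma_k^2\le(2+\gamma_1)\,j\,a_n^2\qquad\text{for all integers }j\ge1 .
\end{equation}

\begin{lemma}\label{scales}
There are infinitely many regular times. Under the assumptions of Theorem \ref{th2}, all times are regular, $\Lambda_n\to0$ and $\Lambda_n\le Ca_n/\kappa_n$.
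\end{lemma}

\begin{proof}
The block sums $A_J=\sum_{t_k\in[J,J+1)}\gamma_k^2\sigma_k^2$ tend to $0$, and infinitely many are positive. So $A_J=\max_{i\ge J}A_i>0$ for infinitely many $J$. If $n$ is the first index of such a block, then $A_J\le a_n^2$ and the sum in \eqref{reg} is at most $(j+1)A_J$. Thus $n$ is regular.

For any non-increasing sequence $\phi_k\ge0$, a comparison of weighted means gives
\[
\sum_{k\ge n,\ \tau_k<j}\gamma_k\phi_k\le(j+\gamma_1)\sum_{k\in I_n}\gamma_k\phi_k .
\]
If $(\sigma_k)$ is non-increasing, the choice $\phi_k=\gamma_k\sigma_k^2$ gives \eqref{reg}. The choice $\phi_k=\sigma_k^2$ gives $\Lambda_n\le C\bar p_n\sum_{I_n}\gamma_k\sigma_k^2$. By \eqref{win}, the last sum is at most $C\sigma_n^2$. It is also at most $a_n\sigma_n\sqrt{\#I_n}\le Ca_n\sigma_n/\sqrt{\gamma_n}$.
\end{proof}

The next proposition is the central estimate.

\begin{proposition}\label{escape}
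There are an open neighborhood $\N$ of $z^*$ in $\R^d\times\R_+^d$ and constants $\delta,c_0>0$ such that, for every regular $n\ge n_1$,
\[
\P(Z_k\in\N\text{ for all }k\ge n\,|\,\F_n)\le1-c_0
\]
almost surely on the event
\begin{equation}\label{small}
\Lambda_n\big(|\nabla f(\theta_n)|+a_n\big)\le\delta a_n .
\end{equation}
\end{proposition}

\begin{proof}
Let $\N_0$ be the unit ball around $z^*$. Put $P'_k=P(w_k)$ if $Z_k\in\N_0$, and $P'_k=P(w^*)$ otherwise. Consider the martingales
\[
S_k=-\sum_{j=n}^{k-1}\gamma_j\sigma_jP'_j\zeta_{j+1},\qquad W_k=\sum_{j=n}^{k-1}m'_{j+1}\mathbf 1_{Z_j\in\N_0}.
\]
Let $Q$ be a regular conditional law of the path $(Z_k,S_k,W_k,\rho_k)_{k\ge n}$ given $\F_n$. We fix a value of the conditioning, outside a null set, for which \eqref{small} holds. Under $Q$, almost all paths start from the same $Z_n$ and satisfy $|\rho_k|\le\bar\rho$. Almost all of those that stay in $\N_0$ also satisfy
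\begin{equation}\label{path}
\begin{aligned}
\theta_{k+1}&=\theta_k-\gamma_kP(w_k)\nabla f(\theta_k)+S_{k+1}-S_k,\\
w_{k+1}&=(1-\gamma_kq_k)w_k+\gamma_kp_k\big[\nabla f(\theta_k)^{\odot2}+\sigma_k^2(v(\theta_k)+\rho_k)\big]+W_{k+1}-W_k .
\end{aligned}
\end{equation}
We discard the exceptional paths.

\medskip\noindent\underline{Step 1: size of the noise.}
Doob's inequality, \eqref{mw} and \eqref{reg} give
\[
\E_Q\big[\|S\|_\nu^2+\|W\|_\nu^2\big]\le C\sum_{j\ge1}e^{-2\nu(j-1)}j\,a_n^2\le Ca_n^2 .
\]
The variable $M=M(S)$ is centered. Ellipticity, applied to the terms $k\in I_n$, gives $\E_QM^2\ge ca_n^2$. The inequalities of Burkholder and Minkowski, together with \eqref{reg}, give
\[
\E_QM^4\le C\Big(\sum_{k\ge n}\pi_{k+1}^2\gamma_k^2\sigma_k^2\Big)^2\le Ca_n^4 .
\]
So for every real $t$ we have $\E_Q(M-t)^2\ge ca_n^2+t^2$ and $\E_Q(M-t)^4\le C(a_n^4+t^4)$. By the Paley--Zygmund and Markov inequalities, there are $c_0,c_1,K>0$ such that
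\begin{equation}\label{anti}
\sup_{t\in\R}Q(|M-t|\le c_1a_n)\le1-2c_0,\qquad Q(\|S\|_\nu+\|W\|_\nu>Ka_n)\le c_0 .
\end{equation}

Given $\delta>0$, choose a product of open balls $\N\subset\N_0$ centered at $z^*$ on which
\begin{equation}\label{lin}
|\nabla f(\theta)|\le\delta,\qquad|P(w)(\nabla f(\theta)-\nabla f(\theta'))-B(\theta-\theta')|\le\delta|\theta-\theta'| .
\end{equation}
This is possible because $f$ is $C^2$. Call a path \emph{good} if it stays in $\N$ and $\|S\|_\nu+\|W\|_\nu\le Ka_n$. The constants $C$ below do not depend on $\delta$.

\medskip\noindent\underline{Step 2: the gradient along a good path.}
By \eqref{path} and \eqref{lin}, the bounded sequence $x_k=\theta_k-\theta_n$ satisfies the recursion of Lemma \ref{LP} with $|e_k|\le\delta|x_k|+C|\nabla f(\theta_n)|$. For small $\delta$ we obtain $\|x\|_\nu\le C(|\nabla f(\theta_n)|+a_n)$. Hence
\begin{equation}\label{grad}
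|\nabla f(\theta_k)|\le Ce^{\nu\tau_k}\big(|\nabla f(\theta_n)|+a_n\big).
\end{equation}

\medskip\noindent\underline{Step 3: comparison of two good paths.}
Mark the second path with primes, and now set $x=\theta-\theta'$ and $y=w-w'$. By \eqref{path}, the sequence $\tilde y=y-(W-W')$ starts at $0$ and satisfies
\[
|\tilde y_{k+1}|\le|\tilde y_k|+C\gamma_k\big(|x_k|+|W_k-W'_k|\big)+2\bar\rho\gamma_kp_k\sigma_k^2 .
\]
Summing, we get
\begin{equation}\label{dw}
|y_k|\le C(\|x\|_{2\nu}+a_n)e^{2\nu\tau_k}+2\Lambda_ne^{\nu\tau_k}.
\end{equation}
Since $P$ is Lipschitz on $\R_+^d$, the sequence $x$ satisfies the recursion of Lemma \ref{LP} with noise $S-S'$ and
\[
|e_k|\le\delta|x_k|+C|y_k|\,|\nabla f(\theta'_k)| .
\]
We bound $|\nabla f(\theta'_k)|$ by $\delta$ in front of the first term of \eqref{dw}, and by \eqref{grad} in front of the second. Using \eqref{small}, this gives
\[
\|e\|_{2\nu}\le C\delta(\|x\|_{2\nu}+a_n)+C\Lambda_n(|\nabla f(\theta_n)|+a_n)\le C\delta(\|x\|_{2\nu}+a_n).
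\]
For small $\delta$, the first bound of Lemma \ref{LP} gives $\|x\|_{2\nu}\le Ca_n$. The second bound then gives $|M(S)-M(S')|\le C\delta a_n$.

Choose $\delta$ with $C\delta\le c_1$. The values of $M$ on the good paths then form a set of diameter at most $c_1a_n$. By \eqref{anti}, the good paths have probability at most $1-2c_0$, and the paths that stay in $\N$ have probability at most $1-c_0$.
\end{proof}

\subsection{End of the proofs}

Let $\mathcal A$ be the event that $\theta_n$ converges to a strict saddle. In the setting of either theorem, $Z_n$ converges almost surely on $\mathcal A$, by Proposition \ref{conv}. By the Lindel\"of property, countably many of the neighborhoods $\N$ cover all the possible limits $z^*$. So, up to a null set, $\mathcal A$ is covered by countably many events
\[
\mathcal A_{\N,N}=\{Z_k\in\N\text{ for all }k\ge N\}.
\]
By L\'evy's zero--one law, $\P(\mathcal A_{\N,N}|\F_n)\to1$ almost surely on $\mathcal A_{\N,N}$. Proposition \ref{escape} therefore shows that
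\begin{equation}\label{fail}
\text{almost surely on $\mathcal A_{\N,N}$, inequality \eqref{small} fails for all large regular $n$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
Here $\Lambda_n=0$, so \eqref{small} always holds. There are infinitely many regular times, so \eqref{fail} forces $\P(\mathcal A)=0$. The last assertion follows from Proposition \ref{conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{scales}, all times are regular and $\Lambda_n\le\delta/2$ eventually. So \eqref{fail} gives $\Lambda_n|\nabla f(\theta_n)|>\delta a_n/2$ for large $n$. Since $\Lambda_n\le Ca_n/\kappa_n$, we obtain
\begin{equation}\label{floor}
\liminf_n|\nabla f(\theta_n)|/\kappa_n>0\qquad\text{almost surely on }\mathcal A .
\end{equation}

\noindent$\bullet$ \underline{Proof of $i)$.}
We know that $\sum\gamma_n|\nabla f(\theta_n)|^2<\infty$. If $\sum\gamma_n\kappa_n^2=\infty$, then \eqref{floor} forces $\P(\mathcal A)=0$.

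\medskip\noindent$\bullet$ \underline{Proof of $ii)$.}
We adapt the length argument of \L ojasiewicz. If $\beta\le1/2$, then $i)$ applies, so assume $\beta>1/2$. Set
\begin{gather*}
R_n=\sum_{k\ge n}D_k,\qquad u_n=\sigma_n^2\sum_{k\ge n}\gamma_k^2\ \ge\ c\gamma_n\sigma_n^2,\\
E_n=\sup_{N\ge n}\sum_{k=n}^{N-1}\big(m_{k+1}-\tfrac14D_k\big)+\frac L{2\varepsilon}\sum_{k\ge n}\gamma_k^2\sigma_k^2|\zeta_{k+1}|^2 .
\end{gather*}
Summing \eqref{desc} gives $R_n/4\le f(\theta_n)-\lim_k f(\theta_k)+E_n$.

The Dubins--Savage inequality \cite{DS} states that a square integrable martingale $X$ started at $0$ satisfies $\P(\exists N:X_N\ge a+b\langle X\rangle_N)\le1/(1+ab)$ for all $a,b>0$. We apply it to $\sum m_{k+1}$ with $b=\sqrt\varepsilon/(4\gamma_n\sigma_n^2)$, using \eqref{desc}, and we apply Markov's inequality to the second term of $E_n$. This shows that $(E_n/u_n)$ is tight.

On $\mathcal A$ we have $D_n\asymp\gamma_n|\nabla f(\theta_n)|^2$. By \eqref{floor}, for large $n$ and a random constant $c>0$,
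\[
R_n\ge c\sum_{k\ge n}\gamma_k\kappa_k^2\ge c\,u_n/(\bar p_n\sigma_n^2)^2 .
\]
So $R_n/u_n\to\infty$ on $\mathcal A$, and the events $\mathcal B_n=\{E_n\le R_n/8\}$ satisfy $\P(\mathcal A\setminus\mathcal B_n)\to0$.

We claim that $\Sigma=\sum\gamma_n\kappa_n^\varrho\mathbf 1_{\mathcal B_n}$ is infinite almost surely on $\mathcal A$. Indeed, for $\mathcal A'=\mathcal A\cap\{\Sigma\le T\}$, we have $\sum\gamma_n\kappa_n^\varrho\P(\mathcal A'\cap\mathcal B_n)\le T$ and $\P(\mathcal A'\cap\mathcal B_n)\to\P(\mathcal A')$. Hence $\P(\mathcal A')=0$.

Now take an outcome in $\mathcal A$ that satisfies \eqref{floor} and whose limit has exponent $\vartheta<1/(2-\varrho)$. For large $n$, on $\mathcal B_n$, we have $R_n\le8(f(\theta_n)-f(\theta_\infty))$, and so $|\nabla f(\theta_n)|\ge cR_n^\vartheta$. Therefore
\[
\gamma_n\kappa_n^\varrho\mathbf 1_{\mathcal B_n}\le C\gamma_n|\nabla f(\theta_n)|^\varrho\mathbf 1_{\mathcal B_n}\le C(R_n-R_{n+1})R_n^{-\vartheta(2-\varrho)} .
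\]
The right-hand side is summable because $\vartheta(2-\varrho)<1$. Thus $\Sigma<\infty$, and such outcomes form a null set.
\end{proof}

\section{Convergence to a saddle below the thresholds}\label{s5}

By \eqref{floor}, a trapped trajectory must have a slowly decreasing gradient. We first construct functions with this property. We then add an unstable direction and stabilize it through the scaling $w$.

\subsection{Slow valleys}

Let $F\in C^2(\R^m)$, with $F$, $\nabla F$ and $D^2F$ vanishing at $0$. We say that $y\to y'$ is an \emph{inexact step} of size $\gamma>0$ if $|y'-y+\gamma\nabla F(y)|\le\frac\gamma2|\nabla F(y)|$.

\begin{definition}
A set $\T\subset\R^m$ is a valley of exponent $\vartheta>1/2$ if:
\begin{itemize}
\item[(V1)] $F>0$ and $|\nabla F|\asymp F^\vartheta$ on $\T$, $\inf_\T F=0$, and $y\to0$ when $F(y)\to0$ in $\T$;
\item[(V2)] for every $\bar\gamma$, inexact steps of size at most $\bar\gamma$ from a point $y\in\T$ stay in $\T$, provided $F(y)$ is small enough.
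\end{itemize}
\end{definition}

Fix $y_1\in\T$ with $F(y_1)$ small, and consider any sequence of inexact steps of sizes $\gamma_n/\sqrt\varepsilon$ from $y_1$. Since $D^2F(0)=0$, Taylor's formula gives $F(y_n)-F(y_{n+1})\asymp\gamma_nF(y_n)^{2\vartheta}$, and this decrease is at most $F(y_n)/2$. So the sequence stays in $\T$, and the increments of $F(y_n)^{1-2\vartheta}$ are of order $\gamma_n$. For $\beta<1$ we conclude that, uniformly over all such sequences,
\begin{equation}\label{rate}
y_n\to0,\qquad|\nabla F(y_n)|\asymp n^{-\alpha},\qquad\text{where }\ \alpha=\frac{(1-\beta)\vartheta}{2\vartheta-1}.
\end{equation}

Planar spiralling valleys are classical, see \cite{AMA}. To reach large exponents, we wind a valley around shrinking tori of high dimension.

\begin{lemma}\label{valley}
In each of the following cases there is a coercive function $F$ as above, with Lipschitz gradient and finitely many critical points on each level, that has a valley of exponent $\vartheta$.
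\begin{itemize}
\item[$i)$] $F$ is analytic on $\R$, and $\vartheta<1$ is arbitrarily close to $1$.
\item[$ii)$] $F$ is $C^k$ on some $\R^m$, for a given $k\ge2$, and $\vartheta$ is arbitrarily large.
\end{itemize}
\end{lemma}

\begin{proof}
For $i)$, take $F(y)=y^{2j}/(1+y^2)^{j-1}$ with $j\ge2$, $\T=(0,1)$ and $\vartheta=1-1/(2j)$. All the properties follow from $F'(y)=2y^{2j-1}(j+y^2)/(1+y^2)^j$. We turn to $ii)$.

\medskip\noindent\underline{Step 1: a tube.}
Let $J$ be a large integer, $\eta=2/J$ and $a=(3k+1)\eta$. There is $\xi\in[0,1]^J$ such that
\begin{equation}\label{dio}
\max_j\mathrm{dist}(h\xi_j,\mathbb Z)\ge h^{-\eta}/4\qquad\text{for all integers }h\ge1,
\end{equation}
because the excluded set has measure at most $2^{-J}\sum h^{-2}<1$. Identify $\R^m$ with $\mathbb C^{J+1}$. For $u>0$ and $z=(z_0,\dots,z_J)\in\R\times\mathbb C^J$, put
\[
\Phi(u,z)=u^{-\eta}\big((1+z_0)e^{2\pi iu},\ e^{2\pi i\xi_1u}+z_1,\ \dots,\ e^{2\pi i\xi_Ju}+z_J\big).
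\]
For large $u_0$, the map $\Phi$ is injective on $\mathcal D=\{u>u_0,\ |z|<3u^{-2\eta}\}$. Indeed, suppose that $\Phi(u,z)=\Phi(u+h,z')$ with $h>0$. The first coordinate shows that $h$ is an integer and that $(1+h/u)^\eta=1+O(u^{-2\eta})$, so $h\le u$. The arguments of the other coordinates give $\mathrm{dist}(h\xi_j,\mathbb Z)=O(u^{-2\eta})$. This contradicts \eqref{dio}.

On $\mathcal D$, all derivatives of $\Phi$ are $O(u^{-\eta})$. Up to $O(1/u)$, the matrix $u^\eta D\Phi$ is block triangular with uniformly invertible diagonal blocks. So $\Phi$ is a diffeomorphism onto an open set, the singular values of $D\Phi$ are of order $u^{-\eta}$, and $D^j(\Phi^{-1})=O(u^{j\eta})$ for $j\ge1$.

\medskip\noindent\underline{Step 2: the function.}
Take smooth cutoffs with $\psi=1$ on the unit ball, $\psi=0$ outside the ball of radius $2$, $\psi_0=0$ below $u_0+1$ and $\psi_0=1$ above $u_0+2$. Define $F=0$ outside $\Phi(\mathcal D)$, and
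\[
F(\Phi(u,z))=u^{-a}\big(1+u^{4\eta}|z|^2\big)\,\psi(u^{2\eta}z)\,\psi_0(u).
\]
This function has compact support and is smooth away from $0$. On the tube, $|\Phi|\asymp u^{-\eta}$ and $D^jF=O(u^{3j\eta-a})$. Hence $F$ is $C^k$, and its derivatives up to order $k$ vanish at $0$.

Put $Y=u^{1+4\eta}z$. For $u>u_0+2$ and $|z|<u^{-2\eta}$, we have
\begin{equation}\label{gF}
\nabla(F\circ\Phi)=u^{-a-1}(-a',2Y)\ \text{ with }a'\in[a,2a],\qquad|\nabla F|\asymp u^{\eta-a-1}(1+|Y|).
\end{equation}
Let $\T=\Phi(\{u\ge u_1,\ |Y|\le K\})$, where $K$ is chosen below and $u_1$ is then taken large. Property (V1) holds with $\vartheta=(1+a-\eta)/a$, which tends to infinity with $J$.

\medskip\noindent\underline{Step 3: invariance.}
Let $y=\Phi(u,z)\in\T$, and let $y\to y'$ be an inexact step of size $\gamma\le\bar\gamma$. Put $\tau=\gamma u^{2\eta-a-1}$ and $\tau'=u^{1+4\eta}\tau=\gamma u^{6\eta-a}$. Both tend to $0$ as $u\to\infty$, because $a\ge7\eta$. In this step $c$ and $C$ do not depend on $K$, and $o(\cdot)$ refers to $u\to\infty$ with $K$ fixed.

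By \eqref{gF}, $u^\eta|y'-y|\le C\tau(1+|Y|)$. By Step 1 and the inverse function theorem, $y'=\Phi(u+\Delta u,z+\Delta z)$ with
\[
(\Delta u,\Delta z)=(D\Phi)^{-1}(y'-y)+o(\tau),\qquad|(\Delta u,\Delta z)|\le C\tau(1+|Y|).
\]
We multiply the inequality $\langle\nabla F(y),y'-y\rangle\le-\frac\gamma2|\nabla F(y)|^2$ by $u^{a+1}$ and use \eqref{gF}. This gives
\[
2\langle Y,\Delta z\rangle\le\tau\big[-c(1+|Y|)^2+C(1+|Y|)+o(1)\big].
\]
The new value of $Y$ is $Y'=Y+u^{1+4\eta}\Delta z+o(\tau')$, so
\[
|Y'|^2\le|Y|^2+\tau'\big[-c(1+|Y|)^2+C(1+|Y|)+o(1)\big].
\]
Choose $K$ such that $-c(1+t)^2+C(1+t)\le-1$ for $t\ge K/2$. For large $u$ we then have $|Y'|\le K$, whether $|Y|\ge K/2$ or not, and also $u+\Delta u\ge u_1$. This proves (V2).

\medskip\noindent\underline{Step 4: global properties.}
Let the ball $B(0,R)$ contain the support of $F$. Add to $F$ a smooth function that vanishes on $B(0,R)$ and equals $|y|^2$ for $|y|\ge R+1$. The result is coercive and has a Lipschitz gradient. It is smooth on the open set $O=B(0,R+2)\setminus(\T\cup\{0\})$, and $0$ is its only critical point outside $O$.

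Morse functions with distinct critical values are dense in $C^\infty(O)$ for the Whitney topology \cite[Chapter II, \S\S3 and 6]{GoGu}. So we can make $F$ such a function on $O$ by adding some $\phi$ with $|D^j\phi|\le\mathrm{dist}(\cdot,O^c)^2$ for $0\le j\le k$. Extended by zero, $\phi$ is $C^k$ and vanishes to order $k$ on $O^c$. The valley is unaffected, and each level now has at most two critical points.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

The exponent $\alpha$ of \eqref{rate} tends to $(1-\beta)/2$ as $\vartheta\to\infty$, and to $1-\beta$ as $\vartheta\to1$. In both cases of the theorem, Lemma \ref{valley} therefore provides a function $F$ of the required regularity such that
\[
4\iota:=\beta/2-r-s-\alpha>0 .
\]

\noindent\underline{Step 1: the function and the oracle.}
Let $d=2m$, $\theta=(y+x,y-x)$, $w=(w^+,w^-)$ and $\omega=(w^+-w^-)/2$. With $\e=(1,\dots,1)/\sqrt m$, define
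\[
f(\theta)=2F(y)+2\Psi(x),\qquad\Psi(x)=\frac{q\sqrt\varepsilon}2\Big(\frac{|x|^2}2-\log(1+\langle\e,x\rangle^2)\Big).
\]
The function $\Psi$ is analytic and coercive, with a bounded Hessian and three critical points. So $f$ satisfies $\Hf$ and $\Hi$. Since $D^2\Psi(0)=\frac{q\sqrt\varepsilon}2(I-2\e\e^\top)$, the origin is a strict saddle.

Let $G=|\nabla F(y)|$, $\bu=\nabla F(y)/G$ and $\chi=(r+2s)/\alpha$. For a constant $K$ chosen in Step 3, set
\[
h(\theta)=-\big[K\langle\e,x\rangle G^{-1-\chi}\big]\,\bu ,
\]
where the bracket is truncated so that its modulus is at most $\min(G^{\iota/\alpha},1/2)$, and $h=0$ where $G=0$. The map $h$ is continuous. The oracle is
\[
\mathcal G(\theta,X)=\nabla f(\theta)+\big(\sqrt{1+h(\theta)}\odot X^+,\ \sqrt{1-h(\theta)}\odot X^-\big),
\]
where the $d$ coordinates of $X=(X^+,X^-)$ are independent and uniform on $\{0,\pm\sqrt{3/(2d)}\}$. Then $\Hz$ holds, and the conditional moments of $\zeta_{n+1}$ of any given order are bounded.

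Put $\bar P=(P(w^+)+P(w^-))/2$ and $\tilde P=(P(w^+)-P(w^-))/2$. The conditional mean increments of $y$, $x$ and $\omega$, divided by $\gamma_n$, are respectively
\begin{equation}\label{drift}
-\bar P\nabla F-\tilde P\nabla\Psi,\qquad-\bar P\nabla\Psi-\tilde P\nabla F,\qquad-q_n\omega+2p_n\nabla F\odot\nabla\Psi+p_n\sigma_n^2h/d .
\end{equation}
As $w\to0$, with $c_\varepsilon=\varepsilon^{-3/2}/2$,
\begin{equation}\label{Pexp}
\bar P=\varepsilon^{-1/2}I+o(1),\qquad\tilde P=-c_\varepsilon\,\mathrm{diag}(\omega)+o(|\omega|).
\end{equation}

\medskip\noindent\underline{Step 2: an event of positive probability.}
Start from $x_1=0$, $w_1=0$ and a point $y_1\in\T$ with $F(y_1)$ small. For any $n_0$, there is a positive probability that all the samples $X$ used to compute $Z_{n_0}$ are zero. On that event $x_n=\omega_n=0$ for $n\le n_0$, and
\[
|w_n^\pm|\le\sup_k(p_k/q_k)\,\max_{k<n}|\nabla F(y_k)|^2 .
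\]
If $F(y_1)$ is small enough, independently of $n_0$, an induction shows that $\|\sqrt\varepsilon P(w_n)-I\|\le1/2$. So $(y_n)$ makes inexact steps of sizes $\gamma_n/\sqrt\varepsilon$ up to time $n_0$. By \eqref{rate} and the recursion for $w$, we get $w_{n_0}=O(n_0^{-2\alpha})$.

After time $n_0$ we separate the noise from the drift. Let $N_n=0$ for $n\le n_0$, and
\[
N_{n+1}=(1-\gamma_n)N_n+\big(Z_{n+1}-\E[Z_{n+1}|\F_n]\big)\mathbf 1_{|\theta_n|\le1}\qquad(n\ge n_0).
\]
For every $j\ge2$, Burkholder's inequality gives
\[
\E[|N_n|^j|\F_{n_0}]^{2/j}\le C_j\sum_{k=n_0}^{n-1}\gamma_k^2\sigma_k^2\prod_{i=k+1}^{n-1}(1-\gamma_i)^2\le C_jn^{-\beta-2s},
\]
where the last bound follows by induction from $1/n=o(\gamma_n)$. Set $\delta_n=n^{-\beta/2-s+2\iota}$ and take $j>2/\iota$. By Markov's inequality and a union bound, for large $n_0$, the event
\begin{equation}\label{noise}
|N_n|\le n^{-\iota}\delta_n\qquad\text{for all }n\ge n_0
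\end{equation}
has conditional probability at least $1/2$ given $\F_{n_0}$.

We work on the intersection of these two events and put $\hat Z_n=Z_n-N_n$. When $n\ge n_0$ and $|\theta_n|\le1$,
\begin{equation}\label{hat}
\hat Z_{n+1}-\hat Z_n=\E[Z_{n+1}-Z_n|\F_n]+\gamma_nN_n .
\end{equation}

\medskip\noindent\underline{Step 3: the stabilized linear system.}
Let $G_n$ and $\bu_n$ be the values of $G$ and $\bu$ at $\hat y_n$, and set
\[
\Xi_n=(\hat x_n,\,G_n\hat\omega_n),\qquad\lambda_n=\frac{Kp_1}{d\,b_1}\,n^{-r-2s}G_n^{-\chi}.
\]
As long as $(\hat y_n)$ makes inexact steps, \eqref{rate} keeps $\lambda_n/K$ between two positive constants that depend neither on $K$ nor on $n_0$. We fix $K$ so that $\lambda_n$ lies in a compact interval $[\lambda_-,\lambda_+]$ with $\lambda_-=q^2\sqrt m/c_\varepsilon$.

For a unit vector $\bu$ and $\lambda\in[\lambda_-,\lambda_+]$, define a linear map $A=A(\bu,\lambda)$ by
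\[
A(x,V)=\Big(-\frac q2(I-2\e\e^\top)x+c_\varepsilon\bu\odot V,\ \ -qV-\lambda\langle\e,x\rangle\bu\Big).
\]
Note that $\langle\e,\bu\odot\bu\rangle=m^{-1/2}$. So along the flow of $A$, the scalars $U_1=\langle\e,x\rangle$ and $U_2=c_\varepsilon\langle\e,\bu\odot V\rangle$ satisfy
\[
\dot U_1=\tfrac q2U_1+U_2,\qquad\dot U_2=-qU_2-\lambda c_\varepsilon m^{-1/2}U_1 .
\]
This system has trace $-q/2$ and determinant at least $q^2/2$, so $U_1$ decays exponentially. Then $V$ decays exponentially, and so does the component of $x$ orthogonal to $\e$. Hence all eigenvalues of $A$ have negative real part.

The solution $H(\bu,\lambda)$ of $A^\top H+HA=-I$ is therefore uniformly positive definite and Lipschitz on the compact set of parameters. As is classical for slowly varying systems \cite{Des}, we use the Lyapunov function
\[
\mathcal E_n=\langle\Xi_n,H(\bu_n,\lambda_n)\Xi_n\rangle .
\]

\medskip\noindent\underline{Step 4: induction.}
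Let $\iota'=\min(\alpha,r+2s)/2>0$. We claim that if $n_0$ is large, then for all $n\ge n_0$:
\begin{itemize}
\item[(a)] $\hat y_1,\dots,\hat y_n$ are obtained by inexact steps of sizes $\gamma_k/\sqrt\varepsilon$;
\item[(b)] $|\hat w_n|\le n^{-\iota'}$;
\item[(c)] $\mathcal E_n\le\delta_n^2$.
\end{itemize}
These hold at $n_0$ by Step 2. Assume that they hold at $n$. All the $o(\cdot)$ and $O(\cdot)$ bounds below are deterministic and uniform in $n_0$. By \eqref{rate} and the definition of $\iota$,
\[
G_n\asymp n^{-\alpha},\qquad\delta_nG_n^{-1-\chi}\asymp n^{-2\iota},\qquad\delta_n=o(G_n).
\]
Together with (b), (c) and \eqref{noise}, this gives
\[
Z_n=o(1),\qquad|x_n|+G_n|\omega_n|=O(\delta_n),\qquad\nabla F(y_n)=G_n(\bu_n+o(1)).
\]
In particular \eqref{hat} applies. The truncation in $h(\theta_n)$ is inactive, because the bracket is $O(n^{-2\iota})$ and the threshold is of order $n^{-\iota}$.

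By \eqref{drift} and \eqref{Pexp},
\[
\hat y_{n+1}=\hat y_n-\gamma_n\varepsilon^{-1/2}\big(\nabla F(\hat y_n)+o(G_n)\big),
\]
which proves (a) at time $n+1$. Next, since $1/n=o(\gamma_n)$,
\[
|\hat w_{n+1}|\le(1-\gamma_nq_n)n^{-\iota'}+C\gamma_n(G_n^2+p_n\sigma_n^2+\delta_n)\le(n+1)^{-\iota'},
\]
which proves (b).

Since $D^2F(0)=0$, we have $\nabla F(\hat y_{n+1})-\nabla F(\hat y_n)=o(\gamma_nG_n)$. So $G_{n+1}/G_n-1$, $\bu_{n+1}-\bu_n$ and $\lambda_{n+1}-\lambda_n$ are all $o(\gamma_n)$. Moreover,
\[
G_np_n\sigma_n^2h(\theta_n)/d=-\lambda_n\langle\e,\hat x_n\rangle\bu_n+o(\delta_n).
\]
Inserting these estimates in \eqref{drift}, \eqref{Pexp} and \eqref{hat}, we obtain
\[
\Xi_{n+1}=\Xi_n+\gamma_nA(\bu_n,\lambda_n)\Xi_n+o(\gamma_n\delta_n).
\]
Therefore $\mathcal E_{n+1}\le(1-c\gamma_n)\mathcal E_n+o(\gamma_n\delta_n^2)$. This is at most $\delta_{n+1}^2$, because $\delta_{n+1}/\delta_n=1-o(\gamma_n)$. So (c) holds and the induction is complete.

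Properties (a) and (c), with \eqref{rate} and \eqref{noise}, show that $\theta_n$ converges to the strict saddle $0$ on an event of positive probability. \qed

\end{document}
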